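# Exponentially Many Congestion Transitions for a Single Current in Queuing Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a stable Jackson network is conditioned to carry a large current, some of its stations become congested. Chernyak, Chertkov, Goldberg and Turitsyn conjectured that each transition met as the current grows increases the number of congested stations. This would allow at most $N$ transitions for $N$ stations. We study stationary networks with finitely many servers per station, and currents above their means. We construct a network with $2L+1$ stations in which one feedback current takes the congested set through $2^L$ different values, separated by singularities of the Cramér function. We also prove an exponential upper bound, so the largest number of transitions for the current on one edge is $2^{\Theta(N)}$. Deciding whether a given station ever becomes congested is NP-hard, and a single phase can have exponentially many components. Exponential growth requires fine tuning or enormous currents. If the logarithms of the loads are independent with densities at most $\phi$, then on average at most $2\phi N\ln\kappa$ transitions occur before an edge current exceeds $\kappa$ times its mean.

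## I. Introduction

### A. Currents and congestion in queuing networks

The open Jackson network is one of the few many-particle systems without detailed balance whose steady state is known exactly [2]. Chernyak, Chertkov, Goldberg and Turitsyn [1] asked how such a network sustains an atypical current over a long time. They identified two regimes. For moderate deviations all queues stay finite, and the Cramér function does not depend on the numbers of servers. For severe deviations the time-averaged queue diverges at some stations, which are called congested. They worked out the transition for one station with a feedback loop.

In a larger network, the space of observed currents splits into *cells*, one for each set of congested stations. The first open problem of [1] concerns these cells. It conjectures that a growing current drives the network through successive transitions, each of which raises the number of congested stations. It also asks how hard the cells are to identify and whether they are convex.

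The conjecture is natural, because the set of overloaded stations does grow when the input rates are raised [3]. We show that conditioning on a current can act very differently, even when the observed current is the feedback current of [1].

### B. Large deviations and condensation

For the open zero-range process on one site or on a chain, the effect of condensation on current fluctuations was studied in [4, 5]. Hirschberg, Mukamel and Schütz [6] found evidence that conditioning can make a whole segment of a chain supercritical. Gabrielli and Harris [7] treat general graphs, under a growth condition on the rates that excludes condensation. Sample-path large deviations of Jackson networks are studied in [8–10]. Gamarnik [11] proved undecidability results for large deviation rates in the much larger class of constrained random walks.

We know of no earlier work that bounds the number of congestion transitions on a general graph, or that exhibits more than linearly many.

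### C. Parametric problems with many breakpoints

Several of our ideas come from optimization, where exponentially long paths go back to Klee and Minty [12] and Zadeh [13]. The triangular array of 2's in Section IV B is Murty's [14]. Mairal and Yu [15] combined a similar array with a separation of scales. Iterating the tent map with threshold units is a standard device for neural networks [16]. Disser and Skutella [17] turned exponential paths into NP-hardness. Our treatment of random loads is a smoothed analysis in the sense of [18], and a counterpart for minimum-cost flows appears in [19].

A Jackson network offers only positive rates, and a conditioned server has no hard capacity. The main work is to realize such constructions under these restrictions.

### D. Our main results

Throughout, the network is stable, starts in its steady state, and has finitely many servers per station. Observed currents are at or above their means, and all other currents are summed over.

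- **Number of transitions.** One feedback current can produce $2^L$ different congested sets with $2L+1$ stations (Theorem 4). The conjecture already fails with five stations. The current on one edge never produces more than $5^{8N+2}$ transitions (Theorem 2).
- **Complexity.** It is NP-hard to decide whether a given station is congested at some value of a given feedback current (Theorem 5).
- **Geometry.** For one feedback current, a cell can have $2^{\Omega(N)}$ components. For $d$ feedback currents, a cell can separate any two prescribed disjoint compact sets of currents strictly above the mean (Theorem 6).
- **What remains true.** For a feedback current in a network with detailed balance, the congested set only grows (Theorem 1). For any edge of any network with random loads of bounded log-density, the expected number of transitions up to a fixed multiple of the mean current is $O(N)$ (Theorem 3).

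### E. Outline

Section II reduces congestion to a finite system of equations. Section III proves the bounds that hold for general classes of networks. Section IV contains the constructions and does not depend on Section III. Section V lists remaining questions. The Appendix justifies the equations of Section II.

## II. The Twisted Jackson Network

### A. The model

The stations form a set $V$ of size $N$, and $0$ denotes the exterior. We describe a stable network by its mean currents and its loads. The mean currents are numbers $f_{ik}\ge0$, for $i,k\in V\cup\{0\}$, with $f_{00}=0$ and

$$T_i=\sum_k f_{ik}=\sum_k f_{ki}.$$

The edges are the pairs with $f_{ik}>0$. Loops are allowed, and the graph on $V\cup\{0\}$ is assumed strongly connected.

Station $i$ has $m_i<\infty$ servers and load $\rho_i\in(0,1)$. Put $\theta_i(n)=\min(n,m_i)/m_i$ and $\theta_0=\rho_0=1$. When the queue lengths are $n=(n_i)$, a job moves from $i$ to $k$ at rate $f_{ik}\theta_i(n_i)/\rho_i$. The network starts in its steady state [2],

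$$\pi=\prod_i\pi_i^{\rho_i},\qquad \pi_i^{b}(n)\propto \frac{b^n}{\theta_i(1)\cdots\theta_i(n)}.$$

All our results hold for any choice of the $m_i$.

Let $J_{ik}$ count the jumps along $(i,k)$ up to time $t$. As in [1], we condition on currents through generating parameters $q_{ik}\ge1$, equal to $1$ on unobserved edges:

$$Z_t=E\prod q_{ik}^{J_{ik}},\qquad dP_q=Z_t^{-1}\prod q_{ik}^{J_{ik}}\,dP .$$

Station $i$ is *congested* if the time-averaged law $t^{-1}\int_0^tP_q(n_i(s)\in\cdot)\,ds$ escapes to infinity as $t\to\infty$. We write $\mathcal C(q)$ for the set of congested stations. A *cell* is a level set of $\mathcal C$. A *transition* is a point near which $\mathcal C$ is not constant.

### B. Self-consistency equations

For vectors $z,y$ with $z_0=y_0=1$, define

$$A_i=\frac1{T_i}\sum_kf_{ik}q_{ik}z_k,\qquad B_i=\frac1{T_i}\sum_kf_{ki}q_{ki}y_k,\qquad w_i=\max\big(1,\sqrt{\rho_iA_iB_i}\big).$$

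Let $[\,\cdot\,]_i$ denote truncation to the interval $[1,1/\rho_i]$. Consider the equations

$$z_i=[A_i/w_i]_i,\qquad y_i=[B_i/w_i]_i\qquad(i\in V).\tag{1}$$

Given a solution, define the conditioned loads, currents and accumulation rates by

$$b_i=\rho_iy_iz_i,\qquad j_{ik}=f_{ik}q_{ik}y_iz_k,\qquad v_i=\sum_k(j_{ki}-j_{ik})=T_i(z_iB_i-y_iA_i).$$

Since $A_i,B_i\ge1$, each station is of one of three types.

- *Free:* $w_i=1$, $(z_i,y_i)=(A_i,B_i)$, and $v_i=0$.
- *Saturated:* $w_i>1$ and no truncation occurs. Then $z_i=\sqrt{A_i/(\rho_iB_i)}$, $y_i=\sqrt{B_i/(\rho_iA_i)}$, and $v_i=0$.
- *Pinned:* $w_i>1$ and both values are truncated. Either $(z_i,y_i)=(1,1/\rho_i)$ and $v_i>0$, or $(z_i,y_i)=(1/\rho_i,1)$, $z_i<A_i$ and $v_i<0$.

In all cases $z_i\le A_i$, $y_i\le B_i$ and $b_i=\min(1,\rho_iA_iB_i)$.

**Lemma 1.** *If all $q_{ik}\ge1$, Eqs. (1) have a unique solution, and it is continuous in $q$. As $t\to\infty$, we have $t^{-1}E_qJ_{ik}\to j_{ik}$ and*

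$$\frac{\ln Z_t}{t}\to\Lambda(q)=\sum_kf_{0k}(q_{0k}z_k-1)+\sum_{i\in V}\frac{T_i}{\rho_i}\Big(\frac{A_i}{z_i}-1\Big).\tag{2}$$

*The time-averaged law of the queues tends to $\prod_i\pi_i^{b_i}$, where $\pi_i^1$ is the point mass at infinity. In particular, station $i$ is congested if and only if $\rho_iA_iB_i\ge1$.*

We use this lemma only as a tool. Its proof, given in the Appendix, rests on the product change of measure familiar from [1, 6, 9]. In the notation of [1], $\bar h_i=z_i$, $h_i=m_i\rho_iy_i$ and $\Delta=-\Lambda$. Thus $b_i<1$ is their condition $h_i\bar h_i<m_i$.

### C. From generating parameters to currents

The functions $t^{-1}\ln Z_t$ are convex in $\ln q$, so Lemma 1 gives $q_e\,\partial\Lambda/\partial q_e=j_e$ for each edge $e$.

Suppose that one edge $e$ is observed, and write $q=q_e$ and $j=j_e$. The solution of (1) is a semialgebraic function of $q$. Away from finitely many points it is therefore analytic, with locally constant station types [20].

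The function $j(q)$ is continuous, nondecreasing and at least $qf_e$. It is not constant on any interval, since $\Lambda$ would then be logarithmic there, and hence not semialgebraic. So $q\mapsto j$ is an increasing homeomorphism of $[1,\infty)$ onto $[f_e,\infty)$. The Gärtner–Ellis argument [21] gives the Cramér function for $j>f_e$:

$$\mathcal S(j)=-\lim_{t\to\infty} t^{-1}\ln P(J_e\ge jt)=j\ln q-\Lambda(q).$$

Suppose instead that the observed edges are all loops. Given the history of the queues, their currents are independent Poisson variables. Hence $\Lambda$ is convex in $q$ itself. Its partial derivatives are positive, so it is strictly convex in $\ln q$, and $q\mapsto j$ is again injective. In both cases we may regard cells as sets of currents.

### D. Mirror networks

A *mirror* is an involution $i\mapsto i^*$ fixing $0$ such that

$$f_{ik}=f_{k^*i^*},\qquad q_{ik}=q_{k^*i^*},\qquad \rho_i=\rho_{i^*}.$$

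It exchanges the two halves of (1). By uniqueness, $y_i=z_{i^*}$ and $B_i=A_{i^*}$. At a station with $i=i^*$, Eqs. (1) become

$$z_i=y_i=\min\big(A_i,\rho_i^{-1/2}\big).\tag{3}$$

## III. Statistics of Congestion Transitions

In this section a single edge $e$ is observed, with $q\ge1$.

### A. Networks in detailed balance

**Theorem 1.** *If $f_{ik}=f_{ki}$ for all $i,k$ and $e$ is a loop, then $\mathcal C(q)$ is nondecreasing in $q$.*

*Proof.* The identity is a mirror, so (3) holds at every station. Its right side is bounded and nondecreasing in $z$ and $q$. Iterating it from $z\equiv1$ gives an increasing sequence, whose limit is the solution. Each iterate is nondecreasing in $q$, and hence so is $b_i=\rho_iz_i^2$. ∎

### B. General networks

**Theorem 2.** *A network with $N$ stations has at most $5^{8N+2}$ transitions on $q\ge1$.*

*Proof.* Eqs. (1) are equivalent to the following conditions at every station:

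$$1\le z_i\le A_i,\qquad 1\le y_i\le B_i,\qquad b_i\le1,$$

$$b_i<1\Rightarrow(z_i,y_i)=(A_i,B_i),\qquad v_i>0\Rightarrow z_i=1,\qquad v_i<0\Rightarrow y_i=1.$$

Necessity follows from the list of types. Sufficiency is clear when $b_i<1$. When $b_i=1$, it follows because $v_i$ has the sign of $z_i-A_i/w_i$.

These conditions, the range $q\ge1$, and the congested set are determined by the signs of

$$q-1,\quad z_i-1,\quad y_i-1,\quad A_i-z_i,\quad B_i-y_i,\quad 1-b_i,\quad v_i.$$

These are $6N+1$ polynomials of degree at most $3$ in the $2N+1$ variables $(q,z,y)$.

By [22], the sign conditions of $s$ polynomials of degree at most $D$ in $p$ real variables have, in total, at most $\sum_{l\le p}\binom sl4^lD(2D-1)^{p-1}$ connected components. Here this is at most $5^{6N+1}\cdot3\cdot5^{2N}<5^{8N+2}$. The components lying on the solution curve project to intervals that partition $[1,\infty)$, and $\mathcal C$ is constant on each. ∎

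### C. Networks with random loads

A conditioned load need not be monotone. Its variation, however, has a bound that does not depend on the network.

**Lemma 2.** *For every station $i$ and all but finitely many $q>1$,*

$$\left|\frac{d\ln b_i}{d\ln q}\right|\le\frac{d\ln(qj)}{d\ln q}.$$

*Proof.* Work on an interval where the solution is analytic and the types are constant. Let a prime denote $d/d\ln q$. Give every edge $g=(i,k)$ two orientations: $g^+$ runs from $i$ to $k$, and $g^-$ from $k$ to $i$. Put

$$\xi(g^+)=\big(\ln(q_gz_k)\big)',\qquad \xi(g^-)=-\big(\ln(q_gy_i)\big)'.$$

Then $(\ln A_i)'$ is the average of $\xi(g^+)$ over the edges leaving $i$, with weights proportional to $j_g$. Likewise $-(\ln B_i)'$ is the average of $\xi(g^-)$ over the edges entering $i$. At a free station, $(\ln z_i)'$ and $-(\ln y_i)'$ equal these two averages respectively. At a saturated station both equal the mean of the two averages. At a pinned station, and at $0$, both vanish.

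These relations describe a random walk on oriented edges. At a free station the walk keeps its sign. At a saturated station it draws a new sign with a fair coin. It then leaves along an oriented edge of that sign, chosen with probability proportional to its current. It is killed at pinned stations and at $0$. If $\Pi$ is its transition matrix, then

$$\xi=\mathbf 1_{e^+}-\mathbf 1_{e^-}+\Pi\xi.$$

By strong connectivity the walk is eventually killed. So $G=(I-\Pi)^{-1}$ exists, and $\xi=G(\cdot,e^+)-G(\cdot,e^-)$.

At free and saturated stations the total incoming and outgoing currents agree. Writing a bar for reversal of orientation, we therefore have

$$j_\omega\,\Pi(\omega,\zeta)=j_\zeta\,\Pi(\bar\zeta,\bar\omega).$$

Reversing closed walks now gives $G(e^+,e^+)=G(e^-,e^-)$. Every Green function satisfies $G(\omega,\zeta)\le G(\zeta,\zeta)$, so

$$\xi(e^-)\le0\le\xi(e^+).$$

Stopping the walk when it first hits $e^+$ or $e^-$ shows that all values of $\xi$ lie in $[\xi(e^-),\xi(e^+)]$. Hence so do $(\ln z_i)'$ and $-(\ln y_i)'$. Their difference is $(\ln b_i)'$, and the length of the interval is $(\ln(qj))'$. ∎

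**Theorem 3.** *Fix the mean currents. Let the numbers $r_i=\ln(1/\rho_i)>0$ be independent, with densities at most $\phi$. For $\kappa>1$, the expected number of transitions with $f_e\le j\le\kappa f_e$ is at most $2\phi N\ln\kappa$.*

*Proof.* Fix a station $i$, the other loads, and a number $R>0$. Let $\psi(q)=\ln(y_iz_i)$ be computed in the network with $r_i=R$, on the range where its current satisfies $j\le\kappa f_e$. On this range $q\le j/f_e\le\kappa$. By Lemma 2, the total variation of $\psi$ is at most $2\ln\kappa$.

Now let $r_i\le R$, and suppose that station $i$ changes status at $q$. By continuity $\rho_iA_iB_i=1$ there, so $(z_i,y_i)=(A_i,B_i)$. The same vectors then solve (1) with $r_i$ replaced by $R$. Hence the two networks have the same current at $q$, and $\psi(q)=r_i$.

By Banach's indicatrix theorem, $\int\#\{q:\psi(q)=r\}\,dr$ equals the total variation of $\psi$. The expected number of changes at station $i$, counted on the event $r_i\le R$, is thus at most $2\phi\ln\kappa$. Let $R\to\infty$ and sum over $i$. ∎

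The factor $N$ is needed. Observe the input edge of a lightly loaded station that feeds $N-1$ parallel stations, each of which empties to the exterior. These congest at $j/f_e=1/\rho_i$. If their $r_i$ are uniform on $(0,1/\phi)$ and $\phi\ln\kappa\le1$, the expected count is $(N-1)\phi\ln\kappa$.

## IV. Direct Analysis of Networks with Feedback

### A. A network that computes a cascade

Write $X^+=\max(X,0)$. A *cascade* is a list of functions on $[0,1]$, called units, of the form

$$X_k(x)=x-c_k-\sum_{l<k}W_{kl}X_l(x)^+,\qquad W_{kl}\ge0,\quad k=1,\dots,L.$$

We build a network whose congested set follows the signs of the units. The mechanism is that a saturated station is costly to use. The conditioned network avoids routes through it, and this relieves the other stations on those routes.

Let $M\ge2$ bound all of $|c_k|$, $\sum_lW_{kl}$ and $\sup|X_k|$. Put

$$\gamma=\frac1{4M},\qquad \delta=\frac1{4M^2},\qquad p_k=1-\gamma-2\gamma\sum_lW_{kl}>0.$$

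The stations are a hub $o=o^*$ and $L$ pairs $k,k^*$. For a small $\epsilon>0$, the internal mean currents are

$$f_{oo}=1,\qquad f_{ko}=f_{ok^*}=p_k\epsilon^k,\qquad f_{k^*o}=f_{ok}=\gamma\epsilon^k,$$

$$f_{kl^*}=f_{lk^*}=2W_{kl}\,\epsilon^{k-l}\quad(l<k).$$

The currents to and from the exterior are chosen so that $T_o=2$ and $T_k=T_{k^*}=1$. They are positive when $M\epsilon$ is small. The loads are given by

$$\frac1{\rho_o}=(2+\delta)^2,\qquad \frac1{\rho_k}=\frac1{\rho_{k^*}}=1+\epsilon^k(1+\delta c_k).$$

This is a stable mirror network. We observe only the loop at $o$.

Define $x(q)$ by $z_o=2+\delta x(q)$. Since $\Lambda$ is convex in $q$ with derivative $z_o^2$, the continuous function $x(q)$ is nondecreasing. It is negative at $q=1$. By (3), $x\le1$, and the hub is congested exactly when $x=1$. At $q=2$ we have $A_o\ge z_o+\frac12$, which forces $x=1$. Thus $x$ sweeps all of $[0,1]$ as the current grows.

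**Lemma 3.** *There is an absolute constant $c>0$ such that the following holds whenever $0<\sigma\le1$ and $\epsilon\le c\,\sigma M^{-L-4}$.*

*(a) If $x(q)\in[0,1]$, no station is pinned. The pair $k,k^*$ is saturated if $X_k(x)\ge\sigma$, and uncongested if $X_k(x)\le-\sigma$.*

*(b) If $x(q)<0$ and $c_k\ge\sigma$, the pair $k,k^*$ is uncongested.*

*Proof.* All implied constants are absolute. Put $s=z_o-1=1+\delta x$. For $i\in\{k,k^*\}$, write $z_i=1+\epsilon^k\hat z_i$ and $A_i=1+\epsilon^k\hat A_i$. The truncation in (1) gives $0\le\hat z_i\le2$. From the definition of $A_i$,

$$\hat A_{k^*}=\gamma s,\qquad \hat A_k=p_ks+2\sum_{l<k}W_{kl}\hat z_{l^*}+O(M\epsilon^2).$$

The last term is $2\sum_{l>k}W_{lk}\epsilon^{2(l-k)}\hat z_{l^*}$, the effect of the later pairs.

Set $Y_k=\hat A_k+\hat A_{k^*}-1-\delta c_k$. The choice of $p_k$ gives

$$Y_k=\delta(x-c_k)-2\sum_{l<k}W_{kl}(\gamma s-\hat z_{l^*})+O(M\epsilon^2).\tag{4}$$

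Since $B_k=A_{k^*}$ and $\hat A_k=O(M)$, expansion in $\epsilon^k$ yields

$$\rho_kA_kB_k=1+\epsilon^k\big(Y_k+O(M\epsilon)\big),\tag{5}$$

$$A_{k^*}/w_{k^*}=1+\epsilon^k\big(\gamma s-\tfrac12Y_k^++O(M^2\epsilon)\big).\tag{6}$$

Let $x\in[0,1]$, and put $E_k=\max_{l\le k}|Y_l-\delta X_l|$, with $E_0=0$. The number $\gamma s-\frac\delta2X_l^+$ lies in $[\gamma/2,1/4]$, while the truncation interval for $\hat z_{l^*}$ contains $[0,7/8]$. Truncation cannot increase the distance to this number, so (6) gives

$$\big|\gamma s-\hat z_{l^*}-\tfrac\delta2X_l^+\big|\le\tfrac12E_l+O(M^2\epsilon).$$

Substituting in (4), we get $E_k\le ME_{k-1}+O(M^3\epsilon)$. Hence $E_L=O(M^{L+2}\epsilon)$.

For small $c$, both $E_L$ and the error terms in (4)–(6) are below $\sigma\delta/4\le\gamma/8$. The value in (6) is then not truncated, so neither station of the pair is pinned. The hub is not pinned, by (3). Finally, (5) shows that $\rho_kA_kB_k-1$ has the sign of $X_k$ whenever $|X_k|\ge\sigma$. This proves (a).

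For (b), use $\hat z_{l^*}\le\hat A_{l^*}=\gamma s$ in (4). This gives $Y_k\le-\delta\sigma+O(M\epsilon^2)$, and (5) completes the proof. ∎

### B. The Gray code network

**Theorem 4.** *For every $L\ge1$ there is a stable network with $2L+1$ stations, with rational rates of bit length polynomial in $L$, and with one observed loop, that has the following property. There are currents $j_0<j_1<\dots<j_{2^L-1}$ at which the congested sets are all $2^L$ unions of the pairs $\{k,k^*\}$, in reflected Gray code order. The Cramér function fails to be analytic somewhere in each interval $(j_a,j_{a+1})$.*

*Proof.* Take $W_{kl}=2$ and $c_k=2^{-k}$. Then

$$X_1=x-\tfrac12,\qquad X_{k+1}=2^{-k-1}-|X_k|.\tag{7}$$

By induction, $X_k$ is a triangle wave that is negative at $0$ and changes sign at the odd multiples of $2^{-k}$. Moreover, $|X_k(x)|$ is the distance from $x$ to the nearest such multiple.

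Put $x_a=(a+\frac12)2^{-L}$ and $\sigma=2^{-L-1}$. At each $x_a$ all $|X_k|$ are at least $\sigma$, and the sign vectors at these points form the reflected Gray code. On $[x_a,x_{a+1}]$ exactly one unit $X_k$ changes sign, and all others have modulus at least $\sigma$. Apply Lemma 3 with $M=2L$, and choose $q_a$ with $x(q_a)=x_a$. This proves the first claim.

It remains to find a singularity in $(q_a,q_{a+1})$. Let $\Gamma(q,w)$ be the $V\times V$ matrix with entries $T_iw_i\mathbf 1_{i=k}-f_{ik}q_{ik}$. Let $f_{\rm in}=(f_{0i})$ and $f_{\rm out}=(f_{i0})$. Since no station is pinned, (1) gives $\Gamma z=f_{\rm out}$ and $\Gamma^{\top}y=f_{\rm in}$. Treating $w$ as an independent variable, define

$$\Phi(q,w)=f_{\rm in}^{\top}\Gamma(q,w)^{-1}f_{\rm out}-T_0+\sum_{i\in V}\frac{T_i}{\rho_i}(w_i-1).$$

At the actual value $w=w(q)$,

$$\Phi=\Lambda,\qquad \frac{\partial\Phi}{\partial w_i}=\frac{T_i}{\rho_i}(1-b_i).$$

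Both $z$ and $\Gamma z$ are strictly positive. Hence, near $(q,w(q))$, the Neumann series for $\Gamma^{-1}$ in powers of $(f_{ik}q_{ik}/(T_iw_i))$ converges. It expresses the first term of $\Phi$ as a positive combination of monomials in the $1/w_i$. These are convex in $w$, and they include $f_{0i}f_{i0}/(T_iw_i)$ for every $i$. So $\Phi$ is analytic, with a positive definite Hessian in $w$.

On $[q_a,q_{a+1}]$ the set $\{i:w_i>1\}$ changes finitely often. It takes only two values, $U$ and $U\cup\{k,k^*\}$, and it takes each near one endpoint. Choose $q_c$ with one value immediately on its left and the other immediately on its right.

Let $\Lambda_U(q)$ be the minimum of $\Phi(q,\cdot)$ near $w(q_c)$, with the coordinates outside $U$ fixed at $1$. By the implicit function theorem, $\Lambda_U$ is analytic near $q_c$. On the side where the saturated set is $U$, we have $\Lambda=\Lambda_U$. On the other side, $w(q)$ is the unique minimizer when $w_k$ and $w_{k^*}$ may also vary, and it has $w_k>1$. There $\Lambda<\Lambda_U$. Thus $\Lambda$ is not analytic at $q_c$.

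Finally, suppose that $\mathcal S$ were analytic at $j(q_c)$. Then $\ln q=\mathcal S'(j)$ would be analytic there. Its derivative would be nonzero, because $j=q\Lambda_U'$ has a finite derivative on one side. Inverting would make $j(q)$, and hence $\Lambda$, analytic at $q_c$, a contradiction. ∎

For $L=2$, the congested pairs are successively $\emptyset$, $\{2\}$, $\{1,2\}$ and $\{1\}$, which already contradicts the conjecture. In general, station $L$ changes status at least $2^{L-1}$ times. Theorems 2 and 4 together show that the maximal number of transitions is $2^{\Theta(N)}$.

### C. The complexity of predicting congestion

**Theorem 5.** *Given a stable single-server network with rational rates written in binary, a loop and a station, it is NP-hard to decide whether the station is congested at some value of the loop current above its mean.*

*Proof.* We reduce from 3-SAT with $L$ variables. Start a cascade with the unit $x$. Subtracting it cancels the term $x$ in any later unit, so every function of the form $\text{const}-\sum_lW_lX_l^+$, with $W_l\ge0$, is available as a unit.

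Add the triangle waves $X_1,\dots,X_L$ of (7). Then add the units $X_k+1$ and $-X_k=1-(X_k+1)^+$. Represent the two literals of variable $k$ by $X_k$ and $-X_k$. With $\sigma=2^{-L-2}$, add a unit for each clause $C$ and one output unit:

$$X_C=2\sigma-\sum_{\ell\in C}\ell^+,\qquad X_{\rm out}=x-\sigma-\sigma^{-1}\sum_CX_C^+ .$$

Suppose that the formula is satisfiable. Some point $x_a\ge2\sigma$ of Section IV B has the sign vector of a satisfying assignment. There every clause contains a literal of value at least $2\sigma$. Hence all $X_C\le0$, and $X_{\rm out}\ge\sigma$.

Suppose that it is unsatisfiable. At every $x\in[0,1]$, some clause contains no literal of positive value. That clause has $X_C=2\sigma$, so $X_{\rm out}\le-\sigma$.

By Lemma 3, the output pair is congested for some $q>1$ exactly when the formula is satisfiable. Part (b) of the lemma covers the range $x(q)<0$. The number of units and $\ln M$ are polynomial in the size of the formula, so the rates can be written down in polynomial time. ∎

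### D. The shape of the cells

So far, every oscillation has come from stations changing status. Stations that stay saturated are also nonlinear elements, and they allow us to shape a single cell.

**Theorem 6.** *(a) For every $L\ge1$ there is a network with $2L+5$ stations and one observed loop with the following property. On some interval of currents only two congested sets occur, and they alternate at least $2^L$ times. In particular, one cell has more than $2^{L-1}$ components.*

*(b) Let $K_0,K_1$ be disjoint compact subsets of $(1,\infty)^d$. There is a network with $d$ observed loops, each of mean current $1$, in which the current vectors in $K_0$ lie in one cell and those in $K_1$ lie in another.*

*Proof.* Fix a closed box $K\subset(1,2)^d$ of generating parameters. Begin with $d$ separate hubs $o_a$, each with $f_{0o}=f_{o0}=f_{oo}=1$. Choose their loads so small that they are uncongested on $K$. Then $z_{o_a}=1/(2-q_a)$.

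Call a mirror network *calm* if all its currents to and from the exterior are positive and $\rho_iA_iB_i\ne1$ throughout $K$ for every $i$. Its congested set is constant on $K$.

*Attaching stations.* Take probability vectors $\alpha,\beta$ on $V\cup\{0\}$ with $\alpha_0,\beta_0>0$. Add stations $u,u^*$, with a common load of our choice and with

$$f_{uk}=f_{k^*u^*}=\tau\alpha_k,\qquad f_{u^*k}=f_{k^*u}=\tau\beta_k.$$

Reduce the exterior currents of the old stations so that their $T_i$ do not change. Then $A_u=\sum_k\alpha_kz_k$ and $B_u=\sum_k\beta_kz_k$. If $\alpha=\beta$, we may instead add a single station $u=u^*$.

The old equations change by $O(\tau)$. By compactness and uniqueness, the old $z_i$ converge uniformly on $K$ to their former values as $\tau\to0$. So for small $\tau$, the old stations of a calm network keep their strict inequalities.

*Constants.* Attach one single station with $\alpha_{o_1}>0$ and $1<\rho_u^{-1/2}<\min_KA_u$. The network stays calm. By (3), $z_u$ is a constant greater than $1$. The linear span $\mathcal F$ of the functions $z_i-1$ on $K$ now contains the constants.

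*Squaring.* Any $F\in\mathcal F$ can be written as $\sum_{k\in V\cup\{0\}}\lambda_kz_k$ with $\sum_k\lambda_k=0$. Choose $\beta$ with all entries positive and $\beta_0$ close to $1$. Then $B=\sum_k\beta_kz_k$ exceeds $1$ on $K$ and is uniformly close to $1$.

Fix $h$ with $1<h<\min_KB$. Attach a pair with load $h^{-2}$ and $\alpha=\beta+\eta\lambda$, where $\eta>0$ is small. For small $\tau$ this pair is saturated throughout $K$. As $\tau\to0$,

$$z_u\to h(1+\eta F/B)^{1/2},\qquad z_{u^*}\to h(1+\eta F/B)^{-1/2}.\tag{8}$$

The sum of these limits is

$$2h+\frac{h\eta^2F^2}{4B^2}+O(\eta^3).$$

Choose $\beta$, then $\eta$, then $\tau$. The result is a calm network whose span approximates $F^2$, and any finitely many prescribed members of the old span, as closely as we wish.

By induction, let $F$ be a polynomial in the $1/(2-q_a)$ built from affine combinations and $L$ squarings. It is approximated arbitrarily well in the span of a calm network with $d+1+2L$ stations. Every polynomial can be built in this way, since products are differences of squares.

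*Reading the sign.* Suppose that $F<0$ on a compact set $K_0'\subset K$ and $F>0$ on a compact set $K_1'\subset K$. Attach one more pair as in (8), using a close approximation of $F$. Then $z_u<h$ on $K_0'$ and $z_u>h$ on $K_1'$.

Finally, attach a single station with $\alpha_0=\alpha_u=\frac12$ and load $\big((1+h)/2\big)^{-2}$. It is congested exactly when $z_u\ge h$. If its $\tau$ is small, it is uncongested on $K_0'$ and congested on $K_1'$, and no other station changes status on $K$. We have used $d+2L+4$ stations.

For (a), take $d=1$ and rescale $1/(2-q)$ affinely so that it ranges over $[-1,1]$. Let $F$ be the $L$-th iterate of $X\mapsto2X^2-1$. This Chebyshev polynomial alternates between $1$ and $-1$ at $2^L+1$ points, which we take as $K_1'$ and $K_0'$.

For (b), the currents $q_az_{o_a}^2$ can be kept uniformly as close as we wish to $q_a/(2-q_a)^2$. The latter map is an increasing homeomorphism of $(1,2)$ onto $(1,\infty)$ in each coordinate. Let $K_0',K_1'$ be disjoint closed neighborhoods of the preimages of $K_0,K_1$, contained in a box $K$. Choose $F$ by the Stone–Weierstrass theorem. Apply the Poincaré–Miranda theorem on a cube of small fixed radius around each preimage point. It shows that every current vector in $K_i$ is attained at a point of $K_i'$. ∎

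In (b), take $K_0$ to be a large box with a thin open neighborhood of $K_1$ removed. Within that box, one cell then approximates the arbitrary compact set $K_1$.

## V. Conclusions and Path Forward

The monotone growth of congestion proposed in [1] holds for a feedback current under detailed balance. Without detailed balance, the same observable can produce exponentially many phases, and this order of growth is the largest possible. Cells need be neither convex nor connected, and predicting whether a station will ever congest is NP-hard.

Lemma 2 explains why such behavior is rarely seen. Over a fixed range of currents, a conditioned load has bounded variation. It can therefore cross its threshold exponentially often only if that threshold is finely tuned.

Several questions remain open.

- Our bounds place the base of the exponential between $\sqrt2$ and $5^8$. We do not know its value.
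- The rates in Theorem 4 have polynomial bit length. We have no such bound for the rates in Theorem 6.
- Theorem 3 concerns one edge. Its proof does not cover a sum of currents, such as the total activity.
- We observed a few currents and summed over the others. Our results do not address the cells obtained when all edge currents are prescribed at once.

## Appendix: Proof of Lemma 1

A solution of (1) exists by Brouwer's theorem. Fix one. Put $b_0=1$, $S=\{i\in V:b_i=1\}$ and $g_i=(T_i/\rho_i)(A_i/z_i-1)\ge0$. The list of types gives

$$\begin{aligned}
b_i<1&\ \Rightarrow\ g_i=v_i=0\text{ and }\rho_iz_i<1,\\
v_i>0&\ \Rightarrow\ z_i=1,\\
v_i<0&\ \Rightarrow\ \rho_iz_i=1\text{ and }g_i>0.
\end{aligned}\tag{A1}$$

Let $Q$ be the network whose rate on $(i,k)$ is the original rate multiplied by $q_{ik}z_k/z_i$. This rate equals $j_{ik}\theta_i(n_i)/b_i$. Paths record all jumps, including those along loops. For a common initial state, the likelihood ratio is

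$$\prod q_{ik}^{J_{ik}}\,dP=e^{t\Lambda-\sum_ig_iI_i}\prod_iz_i^{\,n_i(0)-n_i(t)}\,dQ,\qquad I_i=\int_0^t\big(1-\theta_i(n_i(s))\big)ds,\tag{A2}$$

where $\Lambda$ is the expression on the right of (2).

*Lower bound.* Fix $\eta>0$. Start with $n_i=\lceil t((-v_i)^++\eta)\rceil$ for $i\in S$, and with the other stations empty. While all their servers are busy, the stations of $S$ emit Poisson streams of rates $j_{ik}$ under $Q$. The other stations then form a stable Jackson network, with mean currents $j_{ik}$ and loads $b_i$.

In the process where the stations of $S$ are kept busy forever, the ergodic theorem gives $\sup_{s\le t}|J_{ik}(s)-j_{ik}s|=o(t)$. So, with probability tending to one, the queues in $S$ stay above $\eta t/2$ and the two processes coincide. On this event $\sum_ig_iI_i=0$ and $n(t)-n(0)=tv+o(t)$.

The weight $\pi(n)$ is within constant factors of $\prod_i\rho_i^{n_i}$. By (A1),

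$$\pi(n(0))\prod_iz_i^{\,n_i(0)-n_i(t)}\ge e^{-O(\eta)t-o(t)}.$$

Inserting this in (A2) and letting $\eta\to0$ gives $\ln Z_t\ge t\Lambda-o(t)$.

*Entropy bound.* Now start $Q$ from the law proportional to $\prod_i(1+n_i)^{-2}$. Let $H$ be the relative entropy of $P_q$ with respect to $Q$. Taking logarithms and expectations in (A2), and using $z_i\ge1$, gives

$$\ln Z_t-t\Lambda+H+\sum_iE_q\Big[n_i(0)\ln\frac1{\rho_iz_i}+g_iI_i\Big]\le O(1)+2\sum_iE_q\ln(1+n_i(0)).$$

The jump rates are bounded and $Z_t\ge1$, so $P_q(n_i(0)\ge l)\le e^{O(t)}\rho_i^l$. The right side is therefore $O(\ln t)$. On the left, $H$ and all terms of the sum are nonnegative. Together with the lower bound, this proves (2) and shows that

$$H=o(t),\qquad E_qn_i(0)=o(t)\ \text{ if }b_i<1,\qquad E_qI_i=o(t)\ \text{ if }g_i>0.\tag{A3}$$

*Limit points.* Let $\mathcal M$ be a sum of uniformly bounded predictable rewards over the jumps, minus its $Q$-compensator. Bounded rates give $\ln E_Qe^{a\mathcal M}\le O(a^2t)$ for $|a|\le1$. The entropy inequality yields $aE_q\mathcal M\le H+O(a^2t)$, and hence $E_q\mathcal M=o(t)$.

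Let $\nu$ be a limit point of the time-averaged laws on the compact space $\{0,1,\dots,\infty\}^V$. The rates and jumps of $Q$ extend continuously to this space, with $\infty\pm1=\infty$. Taking the rewards to be the increments of a continuous function shows that $\nu$ is invariant for $Q$. Counting the jumps along one edge shows that, along the same subsequence,

$$t^{-1}E_qJ_{ik}\to\chi_ij_{ik},\qquad \chi_i=\nu(\theta_i)/b_i,\quad\chi_0=1.$$

*Identification of the limit.* We first show that $\chi\le1$. Suppose that $\chi$ has a maximum $\chi_i>1$. Then $b_i<1$, so $v_i=0$. Departures from $i$ cannot exceed arrivals plus $n_i(0)$, so (A3) gives

$$\chi_i\sum_kj_{ik}\le\sum_k\chi_kj_{ki}.$$

It follows that $\chi_k=\chi_i$ for every edge $(k,i)$. Continuing upstream we reach $0$, which contradicts $\chi_0=1$.

Next, condition $\nu$ on the event that the set of infinite queues is $\Omega$, for any $\Omega$ of positive probability. The resulting law $\nu_\Omega$ is invariant, because the dynamics preserves $\Omega$. Put $\chi^\Omega_i=\nu_\Omega(\theta_i)/b_i$.

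Suppose that $\chi^\Omega$ has a minimum $\chi_i^\Omega<1$. Then $\nu_\Omega(\theta_i)<1$, so $i\notin\Omega$, and $g_i=0$ by (A3). By (A1), $v_i\ge0$. Stationarity balances the flow at the finite queue $i$, so

$$\chi_i^\Omega\sum_kj_{ik}=\sum_k\chi_k^\Omega j_{ki}\ge\chi_i^\Omega\sum_kj_{ki}\ge\chi_i^\Omega\sum_kj_{ik}.$$

Equality again propagates upstream to $0$, a contradiction. Hence $\chi^\Omega\ge1$.

Since $\chi\le1$ is an average of the $\chi^\Omega$, all of them equal $1$. For $i\in\Omega$ this gives $b_i=1$. For $i\notin\Omega$, irreducibility gives $\nu_\Omega(n_i=0)>0$, and so $b_i<1$. Thus $\Omega=S$, and Jackson's theorem identifies $\nu$ as $\prod_i\pi_i^{b_i}$. This proves the convergence of the time-averaged laws and of the currents.

*Uniqueness.* We have shown that the process determines all $b_i$ and $j_{ik}$. Along any edge $(i,k)$, the value $y_i$ determines $z_k=j_{ik}/(f_{ik}q_{ik}y_i)$, and then $y_k=b_k/(\rho_kz_k)$. Starting from $y_0=1$, we recover the whole solution. Continuity in $q$ follows from uniqueness and compactness. ∎

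## References

[1] V. Y. Chernyak, M. Chertkov, D. A. Goldberg and K. Turitsyn, *Non-equilibrium statistical physics of currents in queuing networks*, arXiv:1001.5454 (2010).

[2] J. R. Jackson, *Jobshop-like queueing systems*, Management Sci. **10**, 131 (1963).

[3] J. B. Goodman and W. A. Massey, *The non-ergodic Jackson network*, J. Appl. Probab. **21**, 860 (1984).

[4] R. J. Harris, A. Rákos and G. M. Schütz, *Current fluctuations in the zero-range process with open boundaries*, J. Stat. Mech. P08003 (2005).

[5] A. Rákos and R. J. Harris, *On the range of validity of the fluctuation theorem for stochastic Markovian dynamics*, J. Stat. Mech. P05005 (2008).

[6] O. Hirschberg, D. Mukamel and G. M. Schütz, *Density profiles, dynamics, and condensation in the ZRP conditioned on an atypical current*, arXiv:1506.07770 (2015).

[7] D. Gabrielli and R. J. Harris, *Current fluctuations for the boundary-driven zero-range process on graphs*, arXiv:2409.01337 (2024).

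[8] R. Atar and P. Dupuis, *Large deviations and queueing networks: methods for rate function identification*, arXiv:math/9809204 (1998).

[9] I. Ignatiouk-Robert, *Large deviations of Jackson networks*, Ann. Appl. Probab. **10**, 962 (2000).

[10] A. A. Puhalskii, *Large deviations, optimal trajectories and conservation of momenta in generalised Jackson networks*, arXiv:2611.12283 (2026).

[11] D. Gamarnik, *Computing stationary probability distributions and large deviation rates for constrained random walks. The undecidability results*, arXiv:math/0204268 (2002).

[12] V. Klee and G. J. Minty, *How good is the simplex algorithm?*, in Inequalities III (Academic Press, 1972).

[13] N. Zadeh, *A bad network problem for the simplex method and other minimum cost flow algorithms*, Math. Programming **5**, 255 (1973).

[14] K. G. Murty, *Computational complexity of complementary pivot methods*, Math. Programming Study **7**, 61 (1978).

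[15] J. Mairal and B. Yu, *Complexity analysis of the Lasso regularization path*, arXiv:1205.0079 (2012).

[16] M. Telgarsky, *Benefits of depth in neural networks*, Proc. COLT (2016).

[17] Y. Disser and M. Skutella, *The simplex algorithm is NP-mighty*, Proc. SODA (2015).

[18] D. A. Spielman and S.-H. Teng, *Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time*, J. ACM **51**, 385 (2004).

[19] T. Brunsch, K. Cornelissen, B. Manthey, H. Röglin and C. Rösner, *Smoothed analysis of the successive shortest path algorithm*, SIAM J. Comput. **44**, 1798 (2015).

[20] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry* (Springer, 1998).

[21] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. (Springer, 1998), Section 2.3.

[22] S. Basu, R. Pollack and M.-F. Roy, *On the Betti numbers of sign conditions*, Proc. Amer. Math. Soc. **133**, 965 (2005).
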